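\documentclass[reqno,10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\newcommand{\hnu}{\hat{\nu}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\hv}{\hat{v}}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\De}{\Delta}
\newcommand{\bdy}{\partial}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sfJ}{\mathsf{J}}
\newcommand{\sfW}{\mathsf{W}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}

\title[A short proof of the excitation dichotomy]{A short proof of the excitation dichotomy for the 2D Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

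\begin{document}

\begin{abstract}
Martinez, Strikwerda, and Wan recently proved a dichotomy for the recovery of the viscosity of the periodic two-dimensional Navier--Stokes equations by nudging. It applies when the nudging is strong enough and enough Fourier modes are observed. At a critical point of the observational loss, either a work functional $\sfW$ exceeds a threshold, and then the viscosity error and the loss are controlled by the initial state error, or the nudged solution is insensitive to the viscosity. We give a short proof, which applies one energy inequality twice and then the Cauchy--Schwarz inequality. It yields a lower threshold and smaller constants, and it covers every viscosity in the admissible interval, critical or not, on every time window. The proof also shows that, for a fixed nonzero reference flow and a fixed initial guess, the threshold can be met only on windows of bounded length.
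\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

One who wishes to infer the viscosity of a fluid from coarse measurements must usually do so without knowing the initial state. Data assimilation offers a way around this difficulty: one steers a copy of the model towards the data, and then tunes the viscosity of the copy until the two agree. This paper concerns a recent theorem of Martinez, Strikwerda, and Wan \cite{MSW} on the outcome of that procedure.

The reference flow $u$ is a mean-free solution of the two-dimensional (2D) Navier--Stokes equations on $\mathbb{T}^2=[0,2\pi]^2$,
\begin{align}\label{eq:nse}
    \bdy_tu+\nu Au+B(u,u)=f,\qquad u(0)=u_0,
\end{align}
in the standard notation recalled in Section \ref{sect:prelim}. The datum $u_0$ is unknown, and the viscosity is known only to lie in an \textit{admissible interval}:
\begin{align}\notag
    \nu\in\sA:=[\unu,(1+\rho)\unu],\qquad \unu>0,\quad\rho\geq0.
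\end{align}
One observes $P_Nu$ over a window $[0,\tau]$, where $P_N$ retains the Fourier modes $|k|\leq N$. Given a trial viscosity $\hnu\in\sA$, a gain $\mu>0$, and an initial guess $v_0$, the \textit{nudged system} is
\begin{align}\label{eq:nudge}
    \bdy_tv+\hnu Av+B(v,v)=f-\mu P_N(v-u),\qquad v(0)=P_Nu_0+Q_Nv_0,
\end{align}
where $Q_N=I-P_N$. We write $\hv:=\bdy_{\hnu}v$ for the \textit{sensitivity}, and $|\cdot|$, $(\cdot,\cdot)$ for the norm and inner product of $L^2$. The \textit{observational loss} and the \textit{work functional} of \cite{MSW} are
\begin{align}\label{def:JW}
    \sfJ=\sfJ(\hnu;\tau):=\frac12\int_0^\tau|P_N(v-u)|^2\,dt,\qquad
    \sfW=\sfW(\hnu;\tau):=-\int_0^\tau(Av,\hv)\,dt.
\end{align}

Let $\sC_\tau\subset\sA$ be the set of points that satisfy the first-order optimality condition for minimizing $\sfJ$ over $\sA$, and suppose that $|\nabla(v_0-u_0)|\leq\eta_0$. The main theorem of \cite{MSW} (Theorem 3.11 there) provides constants $\mu_*,\tau_*,\om_*>0$ such that, whenever $\mu_*\leq\mu\leq\frac14\unu N^2$, $\tau\geq\tau_*$, and $\hnu\in\sC_\tau$,
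\begin{align}
    \sfW\geq\om_*\tau\quad&\Longrightarrow\quad(\hnu-\nu)^2\sfW\leq O\left(\frac{\eta_0^2}{N^2}\right)\quad\text{and}\quad\sfJ\leq O\left(\frac{\eta_0^2}{N^2\mu}\right),\label{eq:informal:a}\\
    \sfW<\om_*\tau\quad&\Longrightarrow\quad\frac1\tau\int_0^\tau|\hv|^2\,dt\leq O\left(\frac{\om_*}{\mu}\right).\label{eq:informal:b}
\end{align}
A viscosity with $\sfW\geq\om_*\tau$ is called \textit{excited}. The proof in \cite{MSW}, which is the only one known to us, tests the equation for $v-u$ against $\hv$ and integrates by parts in time to obtain an identity for $(\hnu-\nu)^2\sfW$. Optimality gives a sign to one term of that identity, and six residual terms are then estimated and absorbed.

\subsection{Main Results}

We prove \eqref{eq:informal:a}--\eqref{eq:informal:b} without the identity, the residual terms, or the optimality condition. As in \cite{MSW}, the reference flow is taken to satisfy $0<U_2<\infty$, where $U_2:=\sup_{t\geq0}|Au(t)|$. Our argument rests on an \textit{upper} bound for the work. If $\mu_*\leq\mu\leq\frac14\unu N^2$, with $\mu_*$ given by \eqref{def:mu:om} below, then
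\begin{align}\label{eq:idea}
    \sqrt{\frac{\sfW}2}\leq(1+2\rho)U_2\sqrt{\frac\tau\mu}+\frac{\eta_0}{\hnu N}.
\end{align}
The first term on the right comes from the reference flow and the second from the initial error. When $\sfW$ is above the threshold, the first term accounts for at most half of the left side, so the second must account for the rest. Hence $\hnu^2\sfW\leq8\eta_0^2/N^2$, and the viscosity estimate follows simply because $|\hnu-\nu|\leq\rho\hnu$.

In this range of $\mu$ and $N$, Theorem \ref{thm:main} gives the dichotomy for all $\hnu\in\sA$ and all $\tau>0$, with
\begin{align}\notag
    \om_*=\frac{8(1+2\rho)^2U_2^2}{\mu},
\end{align}
and with the constants $8\rho^2$, $2$, $2$ in the three estimates. This threshold is \textit{lower} than the explicit one in \cite{MSW}, so every viscosity that is excited there is excited here (Remark \ref{rmk:compare}). The proof also exposes a limitation of the dichotomy: excitation forces $\tau\leq\eta_0^2/(4\unu U_2^2)$ (Corollary \ref{cor:main}). In Section \ref{sect:sharp}, we check on shear flows that the excited case does occur, and that the threshold and the viscosity estimate of Theorem \ref{thm:main} cannot in general be improved by more than absolute factors.

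\subsection{Data Assimilation and Inverse Problems}

\subsubsection{Data assimilation}
For $\hnu=\nu$, synchronization of \eqref{eq:nudge} with the reference flow was proved by Azouani, Olson, and Titi \cite{AOT}; see \cite{BLSZ} for a related filter. The mechanism goes back to the determining modes of Foias and Prodi \cite{FP}. Carlson, Hudson, and Larios \cite{CHL} bounded the state error for $\hnu\neq\nu$, and Carlson and Larios \cite{CL} justified the sensitivity equations. Our Lemma \ref{lem:energy} and Lemma \ref{lem:enstrophy} are the usual energy and enstrophy estimates of this literature, and we claim no novelty for them.

\subsubsection{Inverse problems}
An iteration for recovering $\nu$ was proposed in \cite{CHL}, and Martinez \cite{M} proved its convergence under a non-degeneracy condition. Biswas and Hudson \cite{BH} studied when finitely many modes determine $\nu$. For loss minimization with nudging in finite dimensions, we refer to \cite{NWC,ABH,NW}.

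The closest work is of course \cite{MSW}, to which the functional $\sfW$ and the dichotomy are due. Both of our applications of the energy inequality have counterparts there \cite[Proposition 3.3, Lemma A.6]{MSW}, and our proof of \eqref{eq:informal:b} is the same as theirs. Those authors also obtain $\sfW\leq2\mu^{-1}\int_0^\tau|Av|^2\,dt$ from the Cauchy--Schwarz inequality, and use it to discuss whether the threshold can be met \cite[Corollary 3.4, Remark 3.14]{MSW}. What we add is the splitting $Av=Au+A(v-u)$, with the two pieces estimated in different norms, and the observation that the resulting bound \eqref{eq:idea} already implies \eqref{eq:informal:a}. No result of \cite{MSW} is used in our proofs.

\section{Mathematical Preliminaries}\label{sect:prelim}

Let $H$ be the space of mean-free, divergence-free vector fields in $L^2(\mathbb{T}^2)$, and let $P_\sigma$ be the Leray projection. Let $V=H\cap H^1$, with norm $\|\phi\|:=|\nabla\phi|$ and dual $V^*$. We set $A=-P_\sigma\De$ and $B(\phi,\psi)=P_\sigma(\phi\cdot\nabla)\psi$, so that $\|\phi\|=|A^{1/2}\phi|$. The pairing of $V^*$ with $V$ is also written $(\cdot,\cdot)$. See \cite{CF,T} for this setting.

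Throughout the paper we assume that $\nu,\hnu\in\sA$, that $f\in L^\infty(0,\infty;H)$ with norm $F_0$, and that $u_0,v_0\in V$ with $\|v_0-u_0\|\leq\eta_0$. We put
\begin{align}\notag
    U_1:=\sup_{t\geq0}\|u(t)\|,\qquad U_2:=\sup_{t\geq0}|Au(t)|,\qquad V_1:=\sup_{0\leq t\leq\tau}\|v(t)\|,
\end{align}
and we assume that $0<U_2<\infty$. By Poincar\'e's inequality, $U_1\leq U_2$.

\subsection{Well-posedness}

Equation \eqref{eq:nse} has a unique strong solution, that is, a solution in $C([0,\tau];V)\cap L^2(0,\tau;D(A))$ with time derivative in $L^2(0,\tau;H)$, for every $\tau>0$ \cite{CF,T}. The same is true of \eqref{eq:nudge} when $\mu\leq\hnu N^2$ \cite{AOT}. The sensitivity belongs to
\begin{align}\notag
    X:=\{\phi\in L^2(0,\tau;V):\bdy_t\phi\in L^2(0,\tau;V^*)\}
\end{align}
and solves the equation obtained by differentiating \eqref{eq:nudge} in $\hnu$:
\begin{align}\label{eq:hv}
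    \bdy_t\hv+\hnu A\hv+\mu P_N\hv+B(v,\hv)+B(\hv,v)=-Av,\qquad\hv(0)=0.
\end{align}
This is known \cite{CL}. Since the observed flow varies with the viscosity in \cite{CL} and is held fixed here, we include the routine verification in Appendix \ref{sect:diff}. Lastly, every $\phi\in X$ lies in $C([0,\tau];H)$ and satisfies $\frac{d}{dt}|\phi|^2=2(\bdy_t\phi,\phi)$ \cite[Chapter III, Lemma 1.2]{T}.

\subsection{Inequalities}

Let $c_L$ be the constant in Ladyzhenskaya's inequality $\|\phi\|_{L^4}^2\leq c_L|\phi|\|\phi\|$. For $z,\phi\in V$, integration by parts and H\"older's inequality give
\begin{align}\label{est:B}
    (B(z,\phi),\phi)=0,\qquad|(B(\phi,\phi),z)|=|(B(\phi,z),\phi)|\leq c_L\|z\|\,|\phi|\,\|\phi\|.
\end{align}
By Parseval's identity, $|Q_N\phi|\leq N^{-1}\|\phi\|$. Therefore, if $\mu\leq\frac14\unu N^2$, then
\begin{align}\label{est:gap}
    \hnu\|\phi\|^2+\mu|P_N\phi|^2\geq\frac34\hnu\|\phi\|^2+\mu|\phi|^2.
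\end{align}

\section{Model Error Analysis}\label{sect:error}

Let $w:=v-u$ and $\De\nu:=\hnu-\nu$. Subtracting \eqref{eq:nse} from \eqref{eq:nudge} gives
\begin{align}\label{eq:w}
    \bdy_tw+\hnu Aw+\mu P_Nw+B(v,w)+B(w,u)=-(\De\nu)Au,\qquad w(0)=Q_N(v_0-u_0).
\end{align}
Our standing assumptions imply
\begin{align}\label{est:data}
    |\De\nu|\leq\rho\hnu,\qquad|w(0)|\leq\eps:=\frac{\eta_0}N.
\end{align}

\subsection{Energy Estimate}

Equations \eqref{eq:hv} and \eqref{eq:w} have the same form, and we estimate both in the norm
\begin{align}\notag
    \tn{\phi}^2:=\int_0^\tau\left(\hnu\|\phi\|^2+\mu|\phi|^2\right)dt.
\end{align}

\begin{Lem}\label{lem:energy}
Suppose that
\begin{align}\label{cond:detect}
    \frac{2c_L^2\max\{U_1^2,V_1^2\}}{\unu}\leq\mu\leq\frac14\unu N^2.
\end{align}
Let $z\in\{u,v\}$ and $g\in L^2(0,\tau;H)$, and let $\phi\in X$ solve $\bdy_t\phi+\hnu A\phi+\mu P_N\phi+B(v,\phi)+B(\phi,z)=g$. Then
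\begin{align}\notag
    \tn{\phi}^2\leq|\phi(0)|^2+2\int_0^\tau(g,\phi)\,dt.
\end{align}
\end{Lem}

\begin{proof}
Test the equation with $\phi$. By \eqref{est:B}, \eqref{est:gap}, and Young's inequality,
\begin{align}\notag
    \frac12\frac{d}{dt}|\phi|^2+\frac34\hnu\|\phi\|^2+\mu|\phi|^2\leq(g,\phi)+\frac\hnu4\|\phi\|^2+\frac{c_L^2\|z\|^2}{\hnu}|\phi|^2.
\end{align}
By \eqref{cond:detect}, the last term is at most $\frac\mu2|\phi|^2$. Thus $\frac{d}{dt}|\phi|^2+\hnu\|\phi\|^2+\mu|\phi|^2\leq2(g,\phi)$, and we integrate over $[0,\tau]$.
\end{proof}

\subsection{Main Theorem}

\begin{Thm}\label{thm:main}
Under the standing assumptions of Section \ref{sect:prelim}, let
\begin{align}\label{def:mu:om}
    \mu_*:=\frac{4c_L^2(U_1+\eta_0)^2+2c_LF_0}{\unu},\qquad\om_*:=\frac{8(1+2\rho)^2U_2^2}{\mu},
\end{align}
and suppose that
\begin{align}\label{cond:main}
    \mu_*\leq\mu\leq\frac14\unu N^2.
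\end{align}
Then the following holds for every $\tau>0$ and every $\hnu\in\sA$. If $\sfW\geq\om_*\tau$, then
\begin{align}\label{est:excited}
    (\De\nu)^2\sfW\leq\frac{8\rho^2\eta_0^2}{N^2}\qquad\text{and}\qquad\sfJ\leq\frac{2\eta_0^2}{N^2\mu}.
\end{align}
If $\sfW<\om_*\tau$, then
\begin{align}\label{est:insensitive}
    \frac1\tau\int_0^\tau|\hv|^2\,dt\leq\frac{2\om_*}{\mu}.
\end{align}
Moreover, one may replace \eqref{cond:main} by \eqref{cond:detect}, and $\om_*$ by any larger number.
\end{Thm}

\begin{proof}
By the enstrophy bound of Lemma \ref{lem:enstrophy}, \eqref{cond:main} implies \eqref{cond:detect}, and we use only the latter. Let $S:=U_2\sqrt{\tau/\mu}$. For $\phi\in X$, the Cauchy--Schwarz inequality gives
\begin{align}\label{est:CS}
    \int_0^\tau|(Au,\phi)|\,dt\leq S\,\tn{\phi},\qquad
    \int_0^\tau|(Aw,\phi)|\,dt\leq\int_0^\tau\|w\|\|\phi\|\,dt\leq\frac{\tn{w}\,\tn{\phi}}{\hnu}.
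\end{align}
Lemma \ref{lem:energy} applied to \eqref{eq:w} yields $\tn{w}^2\leq\eps^2+2|\De\nu|S\,\tn{w}$. Solving this quadratic inequality and using \eqref{est:data}, we find
\begin{align}\label{est:w}
    \tn{w}\leq\eps+2\rho\hnu S.
\end{align}
Lemma \ref{lem:energy} applied to \eqref{eq:hv} yields
\begin{align}\label{est:hv}
    \tn{\hv}^2\leq2\sfW.
\end{align}
Now write $Av=Au+Aw$ in the definition of $\sfW$. By \eqref{est:CS}, \eqref{est:w}, and \eqref{est:hv},
\begin{align}\notag
    \sfW\leq\left(S+\frac{\tn{w}}{\hnu}\right)\tn{\hv}\leq\left((1+2\rho)S+\frac\eps\hnu\right)\sqrt{2\sfW}.
\end{align}
Consequently,
\begin{align}\label{est:W}
    \sqrt{\frac{\sfW}2}\leq(1+2\rho)S+\frac\eps\hnu.
\end{align}

Suppose that $\sfW\geq\om_*\tau$. Then the left side of \eqref{est:W} is at least $2(1+2\rho)S$, so
\begin{align}\label{est:S}
    (1+2\rho)S\leq\frac\eps\hnu.
\end{align}
Inserting this into \eqref{est:W} and \eqref{est:w} gives $\sfW\leq8\eps^2/\hnu^2$ and $\tn{w}\leq2\eps$. Since $|\De\nu|\leq\rho\hnu$ and $2\mu\sfJ\leq\tn{w}^2$, we obtain \eqref{est:excited}.

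If instead $\sfW<\om_*\tau$, then \eqref{est:hv} gives $\mu\int_0^\tau|\hv|^2\,dt\leq2\sfW<2\om_*\tau$, which is \eqref{est:insensitive}. Both cases are unchanged if $\om_*$ is increased.
\end{proof}

Squaring \eqref{est:S} gives a necessary condition for excitation.

\begin{Cor}\label{cor:main}
Under the hypotheses of Theorem \ref{thm:main}, if $\sfW(\hnu;\tau)\geq\om_*\tau$ for some $\hnu\in\sA$, then
\begin{align}\notag
    \tau\leq\frac{\mu\,\eta_0^2}{(1+2\rho)^2\unu^2N^2U_2^2}\leq\frac{\eta_0^2}{4\unu U_2^2}.
\end{align}
\end{Cor}

\begin{Rmk}\label{rmk:compare}
Theorem \ref{thm:main} contains \cite[Theorem 3.11]{MSW}, because $\sC_\tau\subset\sA$ and any $\tau_*>0$ will do, including the value $2/\mu$ used there. It also covers the explicit constants in the proof of that theorem. The lower bound imposed there on $\mu$ includes $\mu\geq18c_L^2\max\{U_1^2,V_1^2\}/\unu$, so \eqref{cond:detect} holds. The threshold and the final estimate obtained there are
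\begin{align}\notag
    \om_*^{\mathrm{MSW}}=64\left[(\mu\tau)^{-1/2}+\Gamma\right]^2\frac{U_2^2}{\mu},\qquad
    \frac12(\De\nu)^2\sfW+\mu\sfJ\leq\left[\frac12+4e^{-\mu\tau}+8\Gamma^2\right]\frac{\eta_0^2}{N^2},
\end{align}
for a quantity $\Gamma\geq8(2+\rho)$. Thus $\om_*^{\mathrm{MSW}}\geq128\,\om_*$, and \eqref{est:excited} gives the second inequality with the smaller constant $4\rho^2+2$.
\end{Rmk}

\begin{Rmk}\label{rmk:longtime}
Fix the data, $\mu$, and $N$. By \eqref{est:W},
\begin{align}\notag
    \limsup_{\tau\to\infty}\ \sup_{\hnu\in\sA}\frac{\sfW(\hnu;\tau)}{\tau}\leq\frac{\om_*}4.
\end{align}
The long-time criterion $\liminf_{\tau\to\infty}\sfW/\tau\geq\om_*$ of \cite[Corollary 3.12]{MSW} is therefore never met, either with our threshold or with $\om_*^{\mathrm{MSW}}$. This is a limitation of the criterion only. It does not say that minimizers of $\sfJ$ fail to converge to $\nu$.
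\end{Rmk}

\section{On the Sharpness of the Excitation Threshold}\label{sect:sharp}

This section is not needed for the proof above. Following \cite[Section 4.2]{MSW}, we test the theorem on shear flows that the observations do not see. Let $N\geq1$ be an integer, let $\rho>0$, and set
\begin{align}\notag
    k=N+1\leq2N,\qquad\mu=\frac14\unu N^2,\qquad\nu=(1+\rho)\unu.
\end{align}
Let $\psi$ be the field $\sin(kx_2)e_1$, normalized in $L^2$. Then $A\psi=k^2\psi$, $B(\psi,\psi)=0$, and $P_N\psi=0$. If $f,u_0,v_0$ are multiples of $\psi$, then so are $u$ and $v$. Hence $\sfJ\equiv0$ and $\sC_\tau=\sA$. We take the amplitudes $a,c$ below small enough that \eqref{cond:main} holds.

\subsection{Decaying flows}
Let $f=0$, $u_0=a\psi$, and $v_0=c\psi$, where $0<a<c$, and take $\eta_0=kc$. Then $v=ce^{-\hnu k^2t}\psi$ and $\hv=-k^2tv$. For fixed $\tau\geq2/\mu$ we have $2\unu k^2\tau\geq16$, so
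\begin{align}\notag
    \sfW(\unu;\tau)=\frac{c^2}{4\unu^2}\int_0^{2\unu k^2\tau}se^{-s}\,ds\geq\frac{c^2}{8\unu^2}\geq\frac{\eta_0^2}{32\unu^2N^2}.
\end{align}
Since $U_2=ak^2$, the viscosity $\hnu=\unu$ is excited once $a$ is small. It satisfies $(\De\nu)^2\sfW\geq\rho^2\eta_0^2/(32N^2)$. Thus the excited case occurs, and the first bound in \eqref{est:excited} is attained up to a factor of $256$.

\subsection{Kolmogorov flows}
Let $f=\nu k^2a\psi$ and $u_0=v_0=a\psi$, where $a>0$, and take $\eta_0=0$. Then $u\equiv a\psi$ and $v=a\left[\nu/\hnu+(1-\nu/\hnu)e^{-\hnu k^2t}\right]\psi$. As $t\to\infty$, we have $v\to a\nu\hnu^{-1}\psi$ and $\hv\to-a\nu\hnu^{-2}\psi$. Therefore
\begin{align}\notag
    \lim_{\tau\to\infty}\frac{\sfW(\unu;\tau)}{\tau}=\frac{(1+\rho)^2U_2^2}{\unu k^2}\geq\frac{(1+\rho)^2U_2^2}{16\mu}>\frac{\om_*}{512}.
\end{align}
For $\hnu=\unu$ and large $\tau$, the first bound in \eqref{est:excited} fails, since its left side is positive and its right side is zero. So Theorem \ref{thm:main} becomes false if $\om_*$ is replaced by $\om_*/512$. This example satisfies \eqref{cond:main}, but not the further restriction $\mu\geq F_0/\sup_t|u(t)|$ imposed in \cite{MSW}.

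\appendix

\section{A priori estimate for the nudged solution}\label{sect:apriori}

The only role of the following lemma is to replace the quantity $V_1$ in \eqref{cond:detect} by the data.

\begin{Lem}\label{lem:enstrophy}
Condition \eqref{cond:main} implies \eqref{cond:detect} for every $\hnu\in\sA$ and $\tau>0$.
\end{Lem}

\begin{proof}
Test \eqref{eq:nudge} with $Av$, and recall that $(B(v,v),Av)=0$ on $\mathbb{T}^2$ \cite{CF}. By \eqref{est:gap} with $\phi=A^{1/2}v$ and Young's inequality,
\begin{align}\notag
    \frac12\frac{d}{dt}\|v\|^2+\frac34\hnu|Av|^2+\mu\|v\|^2\leq F_0|Av|+\mu U_1\|v\|
    \leq\frac{F_0^2}{2\hnu}+\frac\hnu2|Av|^2+\frac\mu2U_1^2+\frac\mu2\|v\|^2.
\end{align}
Hence $\frac{d}{dt}\|v\|^2+\mu\|v\|^2\leq F_0^2/\unu+\mu U_1^2$. Since $\|v(0)\|\leq U_1+\eta_0$, Gr\"onwall's inequality gives
\begin{align}\notag
    \max\{U_1^2,V_1^2\}\leq(U_1+\eta_0)^2+\frac{F_0^2}{\mu\unu}.
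\end{align}
When $\mu\geq\mu_*$, each term on the right is at most $\mu\unu/(4c_L^2)$.
\end{proof}

\section{Justification of the sensitivity equation}\label{sect:diff}

Let $\mu\leq\frac14\unu N^2$. Since $v\in C([0,\tau];V)$, the bilinear form of the linear problem \eqref{eq:hv} is bounded on $V\times V$, and it satisfies G\r{a}rding's inequality by \eqref{est:B}. Lions' theorem \cite[Chapter 3]{LM} therefore gives a unique solution $\hv\in X$. We check that it is the derivative of $\hnu\mapsto v$ in $Y:=C([0,\tau];H)\cap L^2(0,\tau;V)$.

For $|h|\leq\hnu/2$, let $d=v(\cdot\,;\hnu+h)-v(\cdot\,;\hnu)$ and $r=d-h\hv$. Both vanish at $t=0$, and
\begin{align}
    \bdy_td+(\hnu+h)Ad+\mu P_Nd+B(v+d,d)+B(d,v)&=-hAv,\notag\\
    \bdy_tr+\hnu Ar+\mu P_Nr+B(v,r)+B(r,v)&=-hAd-B(d,d).\notag
\end{align}
Test each equation with its unknown and apply \eqref{est:B} and the inequalities of Young and Gr\"onwall. This bounds the $Y$-norm of the unknown by a constant, independent of $h$, times the $L^2(0,\tau;V^*)$-norm of the right side. The first equation gives $\|d\|_Y=O(|h|)$. Since $\|B(d,d)\|_{V^*}\leq c_L|d|\|d\|$, the second then gives $\|r\|_Y=O(h^2)$, as required.

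\end{document}
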